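\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\al}{\operatorname{al}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}

\title{The exact cost of forgetting when tracking a rotating two-cluster metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online metric learners commonly follow a changing metric by forgetting: past comparisons are reweighted through learning rates, restarts or sliding windows. We determine exactly how much drift this strategy can withstand in a high-dimensional model. For up to $n^{3/2}$ rounds, pairs are drawn from two balanced Gaussian clusters in $\R^n$, whose axis is a normalized stationary Gaussian process with a positive, decreasing, Lipschitz correlation function $k$. Consider learners that add a few nonnegative spectral functions of weighted scatter matrices, with weights that depend only on time and labels. As $n\to\infty$, their critical drift speed is an explicit constant times $\sup\int f^4$, taken over the unit ball of the reproducing kernel space of $k$. For unrestricted learners it is the same constant times $\int k^2$, and an efficient learner that knows the model parameters attains it. The ratio of the two speeds is never more than $4/(3\sqrt3)$ when they are finite, and it is exactly $3/4$ for Brownian rotation. For one long-memory drift, forgetting fails at a finite speed although every speed can be tracked. The lower bound applies to the RICE-OCELAD ensemble with the linear loss and the von Neumann or LogDet divergence, for every schedule of learning rates.
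\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} distance metric learned from pairwise comparisons is useful only while it emphasizes the directions that separate the classes. When those directions move, old comparisons become misleading. The standard remedy is to reweight them, and the design question becomes how quickly to forget.

Greenewald, Kelley and Hero \cite{gkh,gkoh} answer this question with an ensemble. Their method, RICE-OCELAD, runs composite objective mirror descent (COMID) learners at dyadically spaced learning rates and averages their outputs, so that some learner suits the current drift. They test it on Gaussian clusters hidden among noise dimensions and rotated slightly in every round. It is natural to ask how fast the rotation can be before every choice of learning rates fails, and whether any other method survives beyond that point.

This paper answers both questions for a two-cluster version of that experiment in high dimension. With the linear loss and the von Neumann or LogDet divergence, each learner in the ensemble is a function of one weighted scatter matrix, which we call a window. Our main result is the exact critical speed of window learners. Its lower bound is uniform over weights of any sign and size, and over all eigenvectors of the window.

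We compare this speed with the critical speed of unrestricted learners, and find that the gap is governed by sharp constants from classical analysis. For Brownian rotation, the Sz.-Nagy inequality gives a ratio of exactly $3/4$. The Babenko--Beckner inequality shows that no drift in our class has a ratio above $4/(3\sqrt3)\approx0.77$. The Hardy--Littlewood--Sobolev inequality supplies a drift for which the ratio is zero. We also find that reducing each pair to its difference, as Mahalanobis losses do, halves the critical speed and so cancels the whole gain due to the labels.

\subsection{Related Work}

COMID was applied to metric learning in \cite{ks}. The regret bounds stated in \cite{gkh} have since been sharpened, in the logarithmic factor \cite{jun} and in the dependence on path length \cite{cut}. Minimax rates for drifting principal subspaces are studied in \cite{bien}. These results give orders of magnitude and do not locate the speed at which tracking breaks down.

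Without drift, recovery of a planted direction has a sharp threshold \cite{bbp,les}, and optimal sample weights for PCA are known when the noise level varies between samples \cite{hong}. The closest work concerns a fixed number of data sets with correlated signals: dynamic block models \cite{yls}, two correlated spiked matrices \cite{li,du}, and several correlated spiked Wigner matrices \cite{ysl}. Our threshold for unrestricted learners is a continuous-time analogue of theirs, and we prove it in order to have an exact benchmark. To our knowledge, the threshold for the best window under drift, and its separation from that benchmark, are new.

Several of our tools are standard. We use the leave-one-out resolvent method \cite{sb}, the passage from resolvent bounds to eigenvector bounds \cite{esy}, the Gaussian comparison of Chevet and Gordon \cite{gor}, and the second moment method for planted models \cite{banks}. The three integral inequalities are from \cite{nagy,beck,lieb}.

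Section \ref{sec:model} sets up the tracking problem. Section \ref{sec:win} defines window learners and relates them to RICE, and Section \ref{sec:cowl} presents a learner that couples several windows. The critical speeds are stated in Section \ref{sec:main} and evaluated for specific drifts in Section \ref{sec:res}. Section \ref{sec:con} concludes. Proofs are in the appendices.

\section{Metric Learning under Random Rotation}\label{sec:model}

Let $k:\R\to(0,1]$ be an even, Lipschitz, positive definite function with $k(0)=1$ that decreases to zero on $[0,\infty)$. Given a \emph{speed} $\tau>0$, let $\phi_t\in\R^n$ have independent coordinates, each a centered Gaussian process with covariance $k(\tau(s-t)/n)$. The cluster axis in round $t$ is $v_t=\phi_t/\|\phi_t\|$. For $k(r)=e^{-|r|}$ the axis turns in a fresh random direction in every round, and we call this case Brownian rotation.

Fix a separation $b>0$. Round $t$ produces the constraint
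\[
\mathbf x_t=\sqrt b\,\sigma_tv_t+\xi_t,\qquad
\mathbf z_t=\sqrt b\,\sigma'_tv_t+\xi'_t,\qquad y_t=\sigma_t\sigma_t',
\]
where the signs are uniform, the noise vectors are $N(0,I)$, and all are independent. We write $\mathbf u_t=\mathbf x_t-\mathbf z_t$. The horizon is $T=\lfloor n^{3/2}\rfloor$, which is long compared with the time scale $n$ of the drift.

We consider three \emph{views} of the data. A Mahalanobis loss depends only on the first.
\begin{center}
\begin{tabular}{llccc}
View & Observed in round $t$ & $\beta$ & $\kappa$ & $\Theta=\kappa\beta^2$\\\hline
difference & $y_t$ and $\mathbf u_t/\sqrt2$ & $2b$ & $1/2$ & $2b^2$\\
unlabeled & $\mathbf x_t$ and $\mathbf z_t$ & $b$ & $2$ & $2b^2$\\
full & $y_t$ and $(\mathbf x_t\pm\mathbf z_t)/\sqrt2$ & $2b$ & $1$ & $4b^2$
\end{tabular}
\end{center}
In each view, number the observed vectors and divide them by $\sqrt n$. The $i$th one, observed in round $t_i$, can be written
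\begin{equation}\label{eq:zeta}
\zeta_i=\big(\sqrt{\beta_i}\,\sigma_{(i)}v_{(i)}+\xi_{(i)}\big)/\sqrt n,\qquad v_{(i)}=v_{t_i},
\end{equation}
with independent uniform signs and standard Gaussian noise. The strength $\beta_i\in\{0,\beta\}$ is known to the learner from the view and the label. Vectors with $\beta_i=\beta$ are \emph{informative}, and on average $\kappa$ of them arrive per round.

A learner outputs $\hat M_t\succeq0$ from rounds $1,\dots,t$. We measure its quality by the \emph{alignment}
\[
\al_t(M)=v_t^\top Mv_t/\|M\|_F\in[0,1],\qquad \al_t(0)=0 .
\]
This is proportional to the signal-to-noise ratio of the learned distance. Indeed, for a fresh pair the mean of $\mathbf u^\top M\mathbf u$ is larger by $4b\,v_t^\top Mv_t$ if the pair is dissimilar, and its standard deviation for a similar pair is $2\sqrt2\|M\|_F$. The Euclidean metric has alignment $n^{-1/2}$.

Throughout, $k,\tau,b$ are fixed, $n\to\infty$, and $c,C$ denote positive constants independent of $n$. A learner \emph{tracks} if, for all large $n$, it has $\E\al_t(\hat M_t)\ge c$ whenever $Cn\le t\le T$.

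\section{Forgetting Windows}\label{sec:win}

A \emph{window} at time $t$ is a matrix
\[
W=\sum_{i:\,t_i\le t}w_i\zeta_i\zeta_i^\top .
\]
The weights are arbitrary real numbers. They may depend on $n$, $t$, the model parameters and the observed labels, but not on the observed vectors. A \emph{$K$-window learner} outputs
\[
\hat M_t=\varphi_1(W_1)+\dots+\varphi_K(W_K),
\]
where the $W_l$ are windows and the functions $\varphi_l\ge0$ act on eigenvalues. The functions may be chosen after seeing all the data. Sliding windows and exponential discounting are included, followed by any eigenvalue shrinkage, rank truncation or adaptive averaging.

Now consider COMID with nuclear norm penalty $\rho\|M\|_*$ and the linear loss $1-y_t(\mu-\mathbf u_t^\top M\mathbf u_t)$, whose gradient in $M$ is $y_t\mathbf u_t\mathbf u_t^\top$. With the von Neumann divergence, and with the LogDet divergence whenever the step exists, the updates are respectively
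\begin{equation}\label{eq:comid}
\log M\gets\log M-\eta_t(y_t\mathbf u_t\mathbf u_t^\top+\rho I),\qquad
M^{-1}\gets M^{-1}+\eta_t(y_t\mathbf u_t\mathbf u_t^\top+\rho I).
\end{equation}
Both are additive. A learner that starts at a multiple of $I$ and follows a preset schedule $\eta_t$ is therefore a nonnegative function of a window. RICE initializes each new learner from an earlier one, which only concatenates schedules. OCELAD then forms a convex combination of the active learners. So in this configuration RICE-OCELAD is a $K$-window learner with $K\le1+\log_2t$.

\section{Coupled Window Learner (COWL)}\label{sec:cowl}

The leading eigenvector of a window is a single direction fitted to many rounds. COWL splits the recent past into blocks and fits one direction to each, with a penalty that matches the drift.

Its parameters are a length $\Lambda>0$, a number of blocks $m$, a continuous profile $\omega:[0,\Lambda]\to(0,\infty)$ and a slack $\gamma>0$, none of which depends on $n$. At time $t$ it uses the informative vectors whose age $r_i=\tau(t-t_i)/n$ is less than $\Lambda$. Age $r$ belongs to block $j(r)=1+\lfloor mr/\Lambda\rfloor$, so block 1 is the newest. Put
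\[
j_i=j(r_i),\qquad \omega_i=\omega(r_i),\qquad w_i=\frac{\omega_i}{1+\omega_i},\qquad R_{jl}=k\big((j-l)\Lambda/m\big).
\]
The $m\times m$ matrix $R$ is nonsingular. Otherwise the sampled process would have a finitely supported spectral measure, and its correlations could not tend to zero.

\begin{algorithm}[htb]
\caption{COWL at time $t$}
\begin{algorithmic}[1]
\STATE For each block $j$, form $W_j=\sum_{i:j_i=j}w_i\zeta_i\zeta_i^\top$ and $d_j=\frac1n\sum_{i:j_i=j}\omega_i$.
\STATE Set $U=R^{-1}+\diag(d_j+\gamma)$ and $H=U\otimes I-\diag(W_1,\dots,W_m)$.
\STATE Eliminate blocks $2,\dots,m$ of $H$ to obtain its $n\times n$ Schur complement $P$.
\STATE Return the projection onto the negative eigenspace of $P$, or $0$ if $P$ is undefined.
\end{algorithmic}
\end{algorithm}

COWL takes $O(n^3)$ arithmetic operations per estimate. For $m=1$ it is a one-window learner.

For Brownian rotation, $P$ can be computed in one pass. With $\varrho=e^{-\Lambda/m}$,
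\[
\theta^\top(R^{-1}\otimes I)\theta=\|\theta_m\|^2+\sum_{j<m}\frac{\|\theta_j-\varrho\theta_{j+1}\|^2}{1-\varrho^2}.
\]
Eliminating $\theta_m,\dots,\theta_2$ in turn gives the following recursion, run from $P=I$ for $j=m,\dots,1$:
\[
P\gets P\big(\varrho^2I+(1-\varrho^2)P\big)^{-1},\qquad P\gets P+(d_j+\gamma)I-W_j .
\]
In terms of $M=P^{-1}$, the second step has the additive LogDet form in \eqref{eq:comid}, although $P$ is now allowed to become indefinite. The first step is $M\gets\varrho^2M+(1-\varrho^2)I$. This is the prediction step of a Kalman filter, a version of which appears in nonstationary regression \cite{mvc}. Without it, $P$ would be a function of one window.

\section{Critical Drift Speeds}\label{sec:main}

Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space on $\R$ with kernel $k(r-r')$. Define the possibly infinite quantities
\[
\cF(k)=\sup_{\|f\|_k\le1}\int_\R f^4,\qquad \cA(k)=\int_\R k^2 .
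\]
Both theorems below hold in each of the three views. The first is our main result.

\begin{theorem}[Critical speed of forgetting]\label{thm:win}\leavevmode
\begin{enumerate}
\item[(a)] If $\tau>\Theta\cF(k)$, then every $K$-window learner satisfies
\[
\E\al_t(\hat M_t)\le C\sqrt K\,n^{-1/48}\qquad\text{for all }t\le T,
\]
where $C$ depends only on $k,\tau,b$. The bound with $K=1$ also holds when $\hat M_t$ is an arbitrary function of one window and the observed labels.
\item[(b)] If $\tau<\Theta\cF(k)$, then a one-window learner tracks, namely COWL with $m=1$ and suitable parameters.
\end{enumerate}
\end{theorem}

The last sentence of (a) covers the minimizer of any time-weighted linear loss under any regularizer, including the elementwise $L_1$ penalty of \cite{gkh}.

\begin{theorem}[Critical speed of all learners]\label{thm:all}\leavevmode
\begin{enumerate}
\item[(a)] If $\tau>\Theta\cA(k)$, then every learner satisfies $\E\al_t(\hat M_t)\le Cn^{-1/2}$ for all $t\le T$.
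\item[(b)] If $\tau<\Theta\cA(k)$, then COWL with suitable parameters tracks.
\end{enumerate}
\end{theorem}

The two formulas have a simple reading. The overlap of a fixed unit vector with the moving axis is approximately a function $f$ of time with $\|f\|_k\le1$, and a window can collect signal only along one such function. A coupled learner can use every pair of rounds according to the correlation between them.

The discussion in Section \ref{sec:win} now gives the following.

\begin{corollary}[Limits of RICE-OCELAD]
Let $t\le T$. Suppose RICE-OCELAD uses the linear loss, the nuclear norm penalty and one of the updates \eqref{eq:comid}, and starts at a multiple of $I$. If $\tau>2b^2\cF(k)$, its expected alignment tends to zero for all preset learning rates and all rules for weighting the ensemble. If $\tau>2b^2\cA(k)$, this is true for every loss, regularizer and divergence.
\end{corollary}

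\section{Results for Specific Drifts}\label{sec:res}

\subsection{The Cost of Forgetting}

\begin{theorem}[Ratio of the critical speeds]\label{thm:const}\leavevmode
\begin{enumerate}
\item[(a)] For every $k$ as in Section \ref{sec:model}, $\cF(k)\le\frac4{3\sqrt3}\cA(k)$. Equality holds for $k(r)=e^{-r^2/2}$.
\item[(b)] For $k(r)=e^{-|r|}$, $\cF(k)=3/4$ and $\cA(k)=1$.
\item[(c)] For $k(r)=(1+|r|)^{-1/2}$, $\cF(k)<9$ and $\cA(k)=\infty$.
\end{enumerate}
\end{theorem}

By (a), whenever windows have a finite critical speed, COWL tolerates drift that is faster by more than $29\%$. The kernel in (c) is a mixture of the Brownian kernels $e^{-\lambda|r|}$, with $\lambda$ drawn from a Gamma distribution of shape $1/2$. It describes drift on many time scales at once, where an ensemble of learning rates might be expected to do well. Yet in the difference view, every learner with $o(n^{1/24})$ windows fails for $\tau\ge9b^2$, while COWL can be tuned to track at any fixed speed.

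\subsection{Brownian Rotation}

For Brownian rotation the critical speeds are as follows.
\begin{center}
\begin{tabular}{lccc}
 & difference view & unlabeled view & full view\\\hline
window learners & $3b^2/2$ & $3b^2/2$ & $3b^2$\\
all learners & $2b^2$ & $2b^2$ & $4b^2$
\end{tabular}
\end{center}
The best window on differences can thus be improved by a factor of exactly $4/3$ through coupling, and by a further factor of exactly $2$ through the sums $\mathbf x_t+\mathbf z_t$. Labeled differences have the same critical speed as unlabeled points.

The supremum defining $\cF(k)$ is attained by $f=\frac{\sqrt3}2\operatorname{sech}$. The proof of Theorem \ref{thm:win}(b) then yields the weights
\[
w_i=\big(1+C\cosh^2(r_i-\Lambda/2)\big)^{-1},
\]
which approach the critical speed of windows as $\Lambda\to\infty$. They peak in the middle of the window, and give little weight to the newest comparisons.

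\section{Conclusion and Future Work}\label{sec:con}

For two rotating Gaussian clusters, we found the exact speed at which reweighting by time and labels stops producing a useful metric. Whenever it is finite, it lies strictly below the statistical limit, and it can lie below by an infinite factor. Coupling the windows closes the gap.

Theorem \ref{thm:win} does not cover weights that depend on the observed vectors, as they do for the hinge loss, or the repeated projections of Frobenius-norm COMID. For those variants we have only the limit in Theorem \ref{thm:all}(a), and their exact critical speeds are open. Other directions are to treat more clusters, the behavior exactly at the thresholds, and the tuning of COWL when $k,\tau,b$ are unknown.

\appendices

\section{Typical Paths and Labels}

Let $\mathcal E_1$ be the event that, for all rounds $s,s'\le2T$,
\[
\|\phi_s\|^2\ge(1-n^{-2/5})n,\qquad
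\big|\ip{v_s}{v_{s'}}-k(\tau(s-s')/n)\big|\le n^{-2/5}.
\]
Let $\mathcal E_2$ be the event that every run of $\lceil\sqrt n\rceil$ consecutive rounds up to $2T$ supplies between $\kappa-n^{-1/8}$ and $\kappa+n^{-1/8}$ informative vectors per round. By the Bernstein and Hoeffding inequalities, both events hold with probability $1-O(e^{-n^c})$.

In Appendices \ref{app:win} and \ref{app:cowl} we condition on a path and observed labels in $\mathcal E_1\cap\mathcal E_2$. The weights are then deterministic, and the $\zeta_i$ are independent and centered, with covariance $\Sigma_i=(I+\beta_iv_{(i)}v_{(i)}^\top)/n$. At most $2T$ vectors arrive by time $T$.

\section{Proof of Theorem \ref{thm:win}(a)}\label{app:win}

Assume $\tau>\Theta\cF(k)$. All estimates in this appendix are uniform in the weights.

\begin{lemma}\label{lem:sig}
For all complex numbers $\alpha_i$, indexed by the vectors observed up to time $T$,
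\[
\Big\|\frac1n\sum_i\beta_i\alpha_iv_{(i)}v_{(i)}^\top\Big\|^2\le\Big(\frac{\Theta\cF(k)}\tau+o(1)\Big)\frac1n\sum_i|\alpha_i|^2 .
\]
\end{lemma}

\begin{proof}
Normalize so that $\sum|\alpha_i|^2=n$. Put $c_i=\beta_i|\alpha_i|/n$ and $s_i=\tau t_i/n$. Then $\sum c_i\le Cn^{1/4}$. By Cauchy--Schwarz, the norm is at most that of $\sum c_iv_{(i)}v_{(i)}^\top$, which equals the norm of the Gram matrix $(\sqrt{c_ic_l}\ip{v_{(i)}}{v_{(l)}})$. Replacing the inner products by $k(s_i-s_l)$ changes this norm by at most $n^{-2/5}\sum c_i=o(1)$. By the reproducing property, the new matrix has norm
\[
\sup_{\|f\|_k\le1}\sum_ic_if(s_i)^2\le\sup_{\|f\|_k\le1}\Big(\frac1n\sum_i\beta_i^2f(s_i)^4\Big)^{1/2}.
\]

Cut the rescaled time range, of length $O(n^{1/2})$, into cells of $\lceil\sqrt n\rceil$ rounds. On each cell let $\bar f$ be the supremum of $|f|$ over that cell. Since $|f(s)-f(s')|^2\le2-2k(s-s')\le C|s-s'|$, we have $\bar f\le|f|+Cn^{-1/4}$. Hence $\|\bar f\|_4\le\|f\|_4+Cn^{-1/8}$. Finally, $\mathcal E_2$ gives $\frac1n\sum\beta_i^2f(s_i)^4\le(\Theta/\tau+o(1))\int\bar f^4$.
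\end{proof}

Fix a window $W$, discard its zero weights, and let $\nu$ be its expected spectral distribution. Put
\[
\epsilon=n^{-1/12},\qquad \Psi(x,\eta)=\int\frac{\eta^2\,d\nu(\lambda)}{(\lambda-x)^2+\eta^2}.
\]

\begin{lemma}\label{lem:res}
Let $z=x+\mathrm i\eta$ be deterministic, with $\eta>0$ and $\Psi(x,\eta)=\epsilon$. With probability $1-O(n^{-6})$,
\[
\eta\,\big|v_t^\top(W-z)^{-1}v_t\big|\le C\sqrt\epsilon .
\]
\end{lemma}

\begin{proof}
Rescale $W$ and $z$ so that $\eta=1$. Let $G=(W-z)^{-1}$, and let $G_i$ be the resolvent with term $i$ removed. Both have norm at most 1. The number $g=\frac1n\E\tr G$ has $\operatorname{Im}g=\epsilon$, and $|g|^2\le\epsilon$ by Cauchy--Schwarz. Set
\[
h_i=\zeta_i^\top G_i\zeta_i,\qquad \tilde\alpha_i=\frac1{w_i^{-1}+h_i},\qquad \alpha_i=\frac1{w_i^{-1}+g},\qquad S=\frac1n\sum_i|\alpha_i|^2 .
\]
Then $|\alpha_i|\le1/\epsilon$ and $\operatorname{Im}\alpha_i=-\epsilon|\alpha_i|^2$. The Sherman--Morrison formula gives
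\begin{equation}\label{eq:sm}
G=G_i-\tilde\alpha_iG_i\zeta_i\zeta_i^\top G_i,\qquad w_i\zeta_i^\top G=\tilde\alpha_i\zeta_i^\top G_i .
\end{equation}

\emph{Step 1: an equation for the mean resolvent.} Since $|\tilde\alpha_i|\le1/\operatorname{Im}h_i=\|G_i\zeta_i\|^{-2}$, we have $|\tr G-\tr G_i|\le1$. Apply Azuma's inequality to $\tr G$, and the Hanson--Wright inequality to $h_i$ given $G_i$. They show that the event
\[
\Omega=\{|h_i-g|\le n^{-1/5}\text{ for all }i\}
\]
has probability $1-O(e^{-n^c})$. For large $n$, on $\Omega$,
\[
|\tilde\alpha_i|\le2|\alpha_i|,\qquad |\tilde\alpha_i-\alpha_i|\le2|\alpha_i|^2n^{-1/5}.
\]

Let $\bar G=\E[1_\Omega G]$. For a fixed complex unit vector $p$, both $\zeta_i^\top p$ and $\zeta_i^\top G_ip$ have second moment $O(1/n)$. Testing against two such vectors gives, in operator norm,
\begin{align*}
\E[1_\Omega\tilde\alpha_i\zeta_i\zeta_i^\top G_i]&=\alpha_i\Sigma_i\,\E G_i+O(|\alpha_i|^2n^{-6/5}+e^{-n^c}),\\
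\E G_i&=\bar G+O(|\alpha_i|/n+e^{-n^c}).
\end{align*}
Multiply $(W-z)G=I$ by $1_\Omega$, take expectations, and use \eqref{eq:sm}. With $\delta=n^{-1/5}(1+S)$, the result is
\begin{equation}\label{eq:mean}
(aI+A)\bar G=I+O(\delta),\qquad a=\frac1n\sum_i\alpha_i-z,\qquad A=\frac1n\sum_i\beta_i\alpha_iv_{(i)}v_{(i)}^\top .
\end{equation}

\emph{Step 2: bounding the effective weights.} The nuclear norm of $A$ is at most $Cn^{1/4}\sqrt S$, and $\frac1n\tr\bar G=g(1+O(e^{-n^c}))$. The normalized trace of \eqref{eq:mean} therefore gives $ag=1+O(\delta)$. Since $|g|\ge\epsilon$, we get $a=1/g+O(\delta/\epsilon)$. Taking imaginary parts,
\[
1+\epsilon S\le\frac{\epsilon}{|g|^2}+\frac{Cn^{-1/5}(1+S)}\epsilon .
\]
Because $n^{-1/5}\epsilon^{-2}\to0$, this implies $|g|^2S\le1+o(1)$. In particular $S\le2\epsilon^{-2}$ and $\delta=o(1)$.

Lemma \ref{lem:sig} now gives $\|gA\|^2\le\Theta\cF(k)/\tau+o(1)$, which stays below 1 by a fixed amount. Hence $agI+gA$ has a bounded inverse. Multiplying \eqref{eq:mean} by $g$ yields $\|\bar G\|\le C|g|\le C\sqrt\epsilon$.

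\emph{Step 3: concentration.} Let $F=v_t^\top Gv_t$. By Step 2, $|\E F|\le C\sqrt\epsilon$. Using \eqref{eq:sm} on $\Omega$ and the trivial bound 2 off $\Omega$, the variable $F-v_t^\top G_iv_t$ has $L^{48}$ norm at most $C/(n\epsilon)$. Since $G_i$ does not depend on $\zeta_i$, the $i$th Doob martingale difference of $F$ has at most twice this norm. Burkholder's inequality gives
\[
\|F-\E F\|_{L^{48}}\le C\sqrt T/(n\epsilon)\le Cn^{-1/6}.
\]
By Markov's inequality, $|F-\E F|>\sqrt\epsilon$ has probability $O(n^{-6})$.
\end{proof}

The weights may span arbitrarily many scales, so a union bound over the spectrum needs some care. Let $\Pi_\lambda$ denote the spectral projections of $W$.

\begin{lemma}\label{lem:deloc}
With probability $1-O(1/n)$, every eigenvalue $\lambda$ of $W$ satisfies $v_t^\top\Pi_\lambda v_t\le C\sqrt\epsilon\,\tr\Pi_\lambda$.
\end{lemma}

\begin{proof}
Using quantiles, choose a set $\mathcal Q\ni0$ of $O(1/\epsilon)$ points such that each component of $\R\setminus\mathcal Q$ has $\nu$-mass at most $\epsilon/2$. As $\eta$ grows, $\Psi(x,\eta)$ increases continuously from $\nu(\{x\})$ to 1. So for $x\notin\mathcal Q$ there is an $\eta(x)$ with $\Psi(x,\eta(x))=\epsilon$. The bound $\Psi(x,\eta)\le\epsilon/2+\eta^2/\operatorname{dist}(x,\mathcal Q)^2$ gives
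\begin{equation}\label{eq:eta}
\eta(x)\ge\sqrt{\epsilon/2}\,\operatorname{dist}(x,\mathcal Q).
\end{equation}
Say that $x$ \emph{covers} $\lambda$ if $|\lambda-x|\le\eta(x)$. In that case $v_t^\top\Pi_\lambda v_t$ is at most twice the quantity bounded in Lemma \ref{lem:res}. We will cover the nonzero eigenvalues with $O(n^5)$ deterministic points.

The law of $W$ is unchanged if all signs in \eqref{eq:zeta} are set to 1, which makes the $\zeta_i$ Gaussian. For $x_0\in\mathcal Q$, write
\[
\det\big((x_0+X)I-W\big)=\sum_{l=0}^nc_lX^l,\qquad \bar c_l=(\E c_l^2)^{1/2}.
\]
Each $c_l$ is a polynomial of degree at most $2n$ in Gaussian variables. The Carbery--Wright inequality \cite[Thm.~8]{cw} states that a nonzero polynomial $p$ of degree at most $d$ in Gaussian variables satisfies $\Pr(|p|\le u\|p\|_{L^2})\le Cd\,u^{1/d}$, with $C$ absolute. Take $u=e^{-n^2}$, and use Markov's inequality for the upper tail. With probability $1-O(e^{-cn})$, we get $|\log(|c_l|/\bar c_l)|\le n^2$ for all $x_0$ and all $l$ with $\bar c_l>0$.

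At a root $X\ne0$, the two largest terms $|c_lX^l|$ differ by a factor of at most $n$. Therefore $\log|X|$ lies within $3n^2$ of one of the deterministic numbers $\log(\bar c_{l'}/\bar c_l)/(l-l')$. Place a grid of mesh $\sqrt\epsilon/10$ on the resulting intervals. Our points are the numbers $x_0\pm e^s$ outside $\mathcal Q$, with $s$ in the grid for $x_0$. There are $O(n^4\epsilon^{-3/2})=O(n^5)$ of them.

Let $\lambda\notin\mathcal Q$ be an eigenvalue, at distance $d$ from the nearest $x_0\in\mathcal Q$. One of our points $x$ has $|x-\lambda|\le\sqrt\epsilon\,d/5$. Then $\operatorname{dist}(x,\mathcal Q)\ge4d/5$, so $x$ covers $\lambda$ by \eqref{eq:eta}.

A fixed $x_0\ne0$ is almost surely not an eigenvalue, because $\det(x_0I-W)$ is a nonzero polynomial in the vectors. The kernel of $W$ has an almost surely constant dimension. If that dimension is at least $\epsilon n$, the claim for $\lambda=0$ is trivial. Otherwise $\nu(\{0\})<\epsilon$, so $\eta(0)$ exists and we add the point $0$. A union bound in Lemma \ref{lem:res} finishes the proof.
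\end{proof}

To prove the theorem, put $D=\sum_\lambda(v_t^\top\Pi_\lambda v_t/\tr\Pi_\lambda)\Pi_\lambda$. On the event of Lemma \ref{lem:deloc},
\[
\|D\|_F^2=\sum_\lambda\frac{(v_t^\top\Pi_\lambda v_t)^2}{\tr\Pi_\lambda}\le C\sqrt\epsilon .
\]
Hence $v_t^\top\varphi(W)v_t=\tr(\varphi(W)D)\le Cn^{-1/48}\|\varphi(W)\|_F$ for all $\varphi$ simultaneously. We may assume $K\le n^{1/24}$, since the theorem is trivial otherwise. The bound then holds for all $K$ windows with probability $1-O(K/n)$. Positive semidefinite matrices have nonnegative inner products, so $\sum_l\|\varphi_l(W_l)\|_F\le\sqrt K\|\hat M_t\|_F$. This proves the first claim.

For the second, remove the conditioning on the path. Given the observed labels $y$, the law of $(v_t,W)$ is invariant under $(v,W)\mapsto(Ov,OWO^\top)$ for orthogonal $O$. Averaging over the matrices $O$ that commute with $W$ gives $\E[v_tv_t^\top\mid W,y]=\E[D\mid W,y]$. So any function of $(W,y)$ has expected alignment at most $\E\|D\|_F\le Cn^{-1/48}$. \qed

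\section{Proofs of Theorems \ref{thm:win}(b) and \ref{thm:all}(b)}\label{app:cowl}

We use the notation of Section \ref{sec:cowl}. Let $\Gamma(r,r')=R_{j(r)j(r')}\,k(r-r')$. Let $\chi$ be the norm of the integral operator on $L^2[0,\Lambda)$ with kernel $\frac{\kappa\beta}\tau\sqrt{\omega(r)\omega(r')}\,\Gamma(r,r')$, and let
\[
\psi=\max_l\ \frac\kappa\tau\int_0^\Lambda R_{l\,j(r)}^2\,\omega(r)^2\,dr .
\]

\begin{lemma}\label{lem:cowl}
Suppose $\chi^2>\psi$. After $\omega$ is multiplied by a suitable constant and $\gamma$ is chosen small enough, the output of COWL at any time $\Lambda n/\tau<t\le T$ has alignment at least $c$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Define $\chi'$ like $\chi$, with $\Gamma$ replaced by $\Gamma'(r,r')=\Gamma(r,r')-\Gamma(r,0)\Gamma(0,r')$. Since $k$ is positive, decreasing and at most 1, we have $0\le\Gamma'\le(1-c)\Gamma$ pointwise. Thus $\chi'<\chi$. The quantities $\chi$, $\chi'$ and $\sqrt\psi$ scale linearly with $\omega$, so we can arrange that
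\[
\chi>1,\qquad \chi'<1,\qquad \psi<1 .
\]

For $\theta=(\theta_1,\dots,\theta_m)\in(\R^n)^m$, put
\[
\|\theta\|_R^2=\theta^\top(R^{-1}\otimes I)\theta,\qquad
\mathcal D(\theta)=\sum_jd_j\|\theta_j\|^2,\qquad
\mathcal S(\theta)=\frac\beta n\sum_i\omega_i\ip{v_{(i)}}{\theta_{j_i}}^2 .
\]
Let $\mathcal H$ be the hyperplane $\ip{v_t}{\theta_1}=0$. In the dual of $\|\cdot\|_R$, the functionals $\ip p{\theta_j}$ and $\ip{p'}{\theta_l}$ have inner product $R_{jl}\ip p{p'}$. Their restrictions to $\mathcal H$ have inner product
\begin{equation}\label{eq:gram}
R_{jl}\ip p{p'}-R_{j1}R_{1l}\ip p{v_t}\ip{v_t}{p'} .
\end{equation}
The maximum of a sum of squared functionals over a unit ball is the norm of their Gram matrix. By $\mathcal E_1$, $\mathcal E_2$ and convergence of Riemann sums, the maximum of $\mathcal S$ over $\|\theta\|_R\le1$ is therefore $\chi+o(1)$. Within $\mathcal H$ it is $\chi'+o(1)$.

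\emph{Step 1: $H$ is positive on $\mathcal H$.} In this step we may set all signs to 1. Let
\[
Z=\max\Big\{\sum_ia_i\ip{\zeta_i}{\theta_{j_i}}:\ \sum_i\frac{a_i^2}{w_i}\le1,\ \theta\in\mathcal H,\ \|\theta\|_R^2+\mathcal D(\theta)\le1\Big\}.
\]
Then $Z^2$ is the maximum of $\sum_j\theta_j^\top W_j\theta_j$ over the same $\theta$. Let $a^j$ be the part of $a$ in block $j$. With independent $p_i\sim N(0,1)$ and $q_j\sim N(0,I)$, compare the process defining $Z$ with
\[
Y(a,\theta)=\frac1{\sqrt n}\sum_ia_i\big(\sqrt\beta\ip{v_{(i)}}{\theta_{j_i}}+p_i\|\theta_{j_i}\|\big)+\frac1{\sqrt n}\sum_j\|a^j\|\ip{q_j}{\theta_j}.
\]
The two processes have the same means. Between $(a,\theta)$ and $(\tilde a,\tilde\theta)$, the increment variance of $Y$ is larger by
\[
\frac1n\sum_j\Big[\big(\|a^j\|\|\theta_j\|-\|\tilde a^j\|\|\tilde\theta_j\|\big)^2+2\big(\|a^j\|\|\tilde a^j\|-\ip{a^j}{\tilde a^j}\big)\big(\|\theta_j\|\|\tilde\theta_j\|-\ip{\theta_j}{\tilde\theta_j}\big)\Big]\ge0 .
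\]
Under these two conditions, the Sudakov--Fernique inequality \cite[Thm.~2.2.3]{at} gives $\E Z\le\E\max Y$. Since $1/w_i=1/\omega_i+1$, Cauchy--Schwarz gives
\[
Y^2\le\frac1n\sum_i\omega_i\big(\sqrt\beta\ip{v_{(i)}}{\theta_{j_i}}+p_i\|\theta_{j_i}\|\big)^2+\frac1n\sum_j\ip{q_j}{\theta_j}^2 .
\]
Within each block, $\frac1n\sum\omega_i(p_i^2-1)$ and $\frac1n\sum\omega_ip_iv_{(i)}$ are $O(n^{-1/2})$ in $L^2$. So the first sum equals $\mathcal S(\theta)+\mathcal D(\theta)$, up to an error whose supremum has expectation $o(1)$.

Now consider the form $\mathcal S(\theta)+\frac1n\sum_j\ip{q_j}{\theta_j}^2$ on $\mathcal H$. By \eqref{eq:gram}, its Gram matrix has one diagonal block of norm $\chi'+o(1)<1$, and another that tends to $I_m$ in $L^1$. The off-diagonal block has $O(n)$ entries, each $O(1/n)$ in $L^2$. The Gram matrix therefore has norm $1+o(1)$ in $L^1$, and $\E Z\le1+o(1)$.

The variable $Z$ is $O(n^{-1/2})$-Lipschitz in the noise, so it concentrates. Thus, with probability $1-o(1)$,
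\begin{equation}\label{eq:pos}
\theta^\top H\theta\ge\tfrac\gamma2\|\theta\|^2\qquad\text{for all }\theta\in\mathcal H .
\end{equation}
The same argument, with no signal and no hyperplane, gives $H_0\succeq\frac\gamma2I$ with probability $1-o(1)$. Here $H_0$ is built from the noise vectors alone.

\emph{Step 2: $H$ has a negative direction.} In this step, bounds hold with probability $1-o(1)$. The terms $O(1)$ and $o(1)$ may depend on $\gamma$, but $C$ does not. The matrix whose rows are the $O(n)$ vectors $\zeta_i$ has norm $O(1)$, and hence so does $H$.

Let $V$ be the span of the axes at every $\lceil\sqrt n\rceil$th round in use. Then $\dim V=O(\sqrt n)$, and each $v_{(i)}$ is within $o(1)$ of $V$. Replacing the $v_{(i)}$ by their projections onto $V$ changes $H$ and $\mathcal S$ by $o(1)$ in norm, so we assume $v_{(i)}\in V$. Fix $\theta^\circ\in V^m$ with $\|\theta^\circ\|_R=1$ and $\mathcal S(\theta^\circ)=\chi+o(1)$.

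Put $a_i=\sqrt{w_i}\ip{\zeta_i}{\theta^\circ_{j_i}}$. Let $\zeta_i'$ be the projection of $\zeta_i$ onto $V^\perp$, and let $B$ have rows $b_i=\sqrt{w_i}\,e_{j_i}\otimes\zeta_i'$. On $(V^\perp)^m$, the matrix $U\otimes I-B^\top B$ is a compression of $H_0$. Its inverse $G$ therefore satisfies $0\prec G\preceq\frac2\gamma I$. The vector $\theta=\theta^\circ+GB^\top a$ has norm $O(1)$, and
\[
\theta^\top H\theta=1+\mathcal D(\theta^\circ)+\gamma\|\theta^\circ\|^2-a^\top Qa,\qquad Q=I+BGB^\top .
\]
The $a_i$ are independent, centered and independent of $B$, with fourth moments $O(n^{-2})$. As $\|Q\|=O(1)$, the variance of $a^\top Qa$ given $B$ is $O(1/n)$. Hence
\begin{equation}\label{eq:aQa}
a^\top Qa=\frac1n\sum_iw_iQ_{ii}\big(\|\theta^\circ_{j_i}\|^2+\beta\ip{v_{(i)}}{\theta^\circ_{j_i}}^2\big)+o(1).
\end{equation}

It remains to bound $Q_{ii}$ from below. Define the $m\times m$ matrix $\Upsilon$ from the blocks of $G$ by $\Upsilon_{jl}=\frac1n\tr G_{jl}$. It is symmetric and bounded, and $\Upsilon\succeq(1-o(1))U^{-1}$. Let $G^{(i)}$ be $G$ with row $i$ of $B$ removed. Then $0\prec G^{(i)}\preceq G$, and the difference has rank one. The Hanson--Wright inequality gives $\zeta_i'^\top G^{(i)}_{jl}\zeta_i'=\Upsilon_{jl}+o(1)$ uniformly in $i$. By Sherman--Morrison,
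\[
b_i^\top G=Q_{ii}\,b_i^\top G^{(i)},\qquad 1/Q_{ii}=1-b_i^\top G^{(i)}b_i=1-w_i\Upsilon_{j_ij_i}+o(1).
\]
Put $x_j=\Upsilon_{jj}-1$. The function $1/u$ on $(0,\infty)$ lies above its tangent at $1-w_i$, so
\begin{equation}\label{eq:tan}
w_iQ_{ii}\ge\omega_i+\omega_i^2x_{j_i}-o(1).
\end{equation}

Taking normalized block traces in $(U\otimes I)G-\sum_ib_ib_i^\top G=I$ gives
\[
\Upsilon^{-1}=R^{-1}-\diag(\Delta_j-\gamma)+o(1),\qquad \Delta_j=\frac1n\sum_{i:j_i=j}(w_iQ_{ii}-\omega_i).
\]
Also $\Upsilon\succeq2R-R\Upsilon^{-1}R$, because $(\Upsilon-R)\Upsilon^{-1}(\Upsilon-R)\succeq0$. The diagonal of this inequality and \eqref{eq:tan} yield
\[
x_l\ge\sum_jR_{lj}^2(\Delta_j-\gamma)-o(1)\ge\frac1n\sum_iR_{lj_i}^2\omega_i^2\,x_{j_i}-m\gamma-o(1).
\]
The coefficients of the $x_{j_i}$ are nonnegative and sum to at most $\psi+o(1)$. Applying this to the smallest $x_l$ gives $\min_lx_l\ge-m\gamma/(1-\psi)-o(1)$. So $w_iQ_{ii}\ge\omega_i-C\gamma-o(1)$, and \eqref{eq:aQa} gives
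\[
\theta^\top H\theta\le1-\chi+C\gamma+o(1).
\]
For small $\gamma$, this is below a negative constant.

\emph{Step 3: alignment.} The subspace $\theta_1=0$ lies in $\mathcal H$. By \eqref{eq:pos}, $P$ exists, has norm $O(1)$, and satisfies $p^\top Pp=\min\{\theta^\top H\theta:\theta_1=p\}$. Thus $P$ is positive on $v_t^\perp$, and by Step 2 it has an eigenvalue below $-c$. Its negative eigenspace is therefore spanned by one unit vector $p$. Splitting $p$ along $v_t$ and $v_t^\perp$ gives
\[
-c\ge p^\top Pp\ge-3\|P\|\,|\ip p{v_t}| .
\]
So $\al_t(pp^\top)=\ip p{v_t}^2$ is bounded below.
\end{proof}

\emph{Proof of Theorem \ref{thm:win}(b).} The norm $\|\cdot\|_k$ is translation invariant. So there are $\Lambda$ and $f$ with $\|f\|_k\le1$ and $\frac\Theta\tau\int_0^\Lambda f^4>1$. For $m=1$, the reproducing property gives $\chi\ge\frac{\kappa\beta}\tau\int_0^\Lambda\omega f^2$, while $\psi=\frac\kappa\tau\int_0^\Lambda\omega^2$. Take $\omega=f^2$, adding a small constant if $f$ has a zero. Then $\chi^2>\psi$, and Lemma \ref{lem:cowl} applies. \qed

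\emph{Proof of Theorem \ref{thm:all}(b).} Take $\omega=1$, fix $\Lambda$, and let $m\to\infty$. Testing the operator on a constant function, and using that $k$ decreases, we obtain
\[
\liminf_m\chi\ge\frac{\kappa\beta}\tau\int_{-\Lambda}^\Lambda\Big(1-\frac{|r|}\Lambda\Big)k(r)^2\,dr,\qquad
\limsup_m\psi\le\frac\kappa\tau\int_{-\Lambda/2}^{\Lambda/2}k(r)^2\,dr .
\]
Both integrals tend to $\cA(k)$ as $\Lambda\to\infty$, and the first is at least half the second. The resulting lower bound on $\chi^2/\psi$ therefore tends to $\Theta\cA(k)/\tau>1$, whether or not $\cA(k)$ is finite. Lemma \ref{lem:cowl} applies for suitable fixed $\Lambda$ and $m$. \qed

\section{Proof of Theorem \ref{thm:all}(a)}

Condition the prior on $\mathcal E_1$, which changes expected alignments by $O(e^{-n^c})$. Let $\mathcal Y$ be the observations in rounds $1,\dots,2T$, and let $\E_0$ denote expectation under their law for $b=0$. Let $L_v$ be the likelihood ratio given the path $v$, and put $L=\E_vL_v$.

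For two independent paths write $q_s=\ip{v_s}{v'_s}$. A vector of strength $\beta_i$ observed in round $s$ contributes a factor $\cosh(\beta_iq_s)$ to $\E_0L_vL_{v'}$. So round $s$ contributes $\frac12+\frac12\cosh(2bq_s)=\cosh^2(bq_s)$ in the difference view, $\cosh^2(bq_s)$ in the unlabeled view, and $\cosh(2bq_s)$ in the full view. Each of these is at most $e^{\Theta q_s^2/2}$.

Choose $\lambda>0$ with $\vartheta=\Theta+2\lambda<\tau/\cA(k)$, and put $Z=\E_{v,v'}[L_vL_{v'}e^{\lambda\sum_sq_s^2}]$. The ratio $Z/L^2$ is the mean of $e^{\lambda\sum_sq_s^2}$ over two independent posterior draws. Two applications of Jensen's inequality, and the fact that $\E\log L\ge0$, give
\[
\lambda\sum_s\E\big\|\E[v_sv_s^\top\mid\mathcal Y]\big\|_F^2
\le\E\log\frac Z{L^2}\le\E\log\frac ZL\le\log\E_0Z\le\log\E_{v,v'}e^{\vartheta\sum_sq_s^2/2}.
\]

On $\mathcal E_1$ we have $q_s^2\le(1+o(1))\ip{\phi_s}{v_s'}^2/n$. Fix $v'$, and then drop the conditioning on $\phi$ at the cost of a factor $1+o(1)$. The variables $\ip{\phi_s}{v'_s}$ are now centered Gaussian, with covariance $k(\tau(s-s')/n)\ip{v'_s}{v'_{s'}}$. This covariance matrix has trace $2T$. By $\mathcal E_1$ for $v'$ and Cauchy--Schwarz, its absolute row sums are at most
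\[
1+\frac{n\cA(k)}\tau+n^{-2/5}\sqrt{2T\Big(1+\frac{n\cA(k)}\tau\Big)}=\Big(\frac{\cA(k)}\tau+o(1)\Big)n .
\]
Since $\vartheta\cA(k)/\tau<1$, the Gaussian determinant formula gives $\log\E_{v,v'}e^{\vartheta\sum_sq_s^2/2}\le CT/n$.

Finally, take the learner's rule for time $t\le T$. For each $s=t+1,\dots,t+T$, apply it to the $t$ rounds ending at $s$. By stationarity, each copy has expected alignment $\E\al_t(\hat M_t)+O(e^{-n^c})$. That alignment is at most $\E\|\E[v_sv_s^\top\mid\mathcal Y]\|_F$. Averaging over $s$ and using Cauchy--Schwarz gives $\E\al_t(\hat M_t)\le Cn^{-1/2}$. \qed

\section{Proof of Theorem \ref{thm:const}}

For $\|f\|_k\le1$ and a continuous, compactly supported $h$, the reproducing property gives $(\int hf)^2\le\iint h(r)k(r-r')h(r')\,dr\,dr'$. By duality between $L^4$ and $L^{4/3}$,
\begin{equation}\label{eq:dual}
\cF(k)^{1/2}\le\sup_{\|h\|_{4/3}\le1}\iint h(r)k(r-r')h(r')\,dr\,dr' .
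\end{equation}

(a) Assume $\cA(k)<\infty$, and write $\hat h(s)=\int h(r)e^{-2\pi\mathrm irs}dr$. The double integral equals $\int\hat k|\hat h|^2\le\|k\|_2\|\hat h\|_4^2$. The Babenko--Beckner inequality \cite{beck} states that $\|\hat h\|_4^4\le\frac4{3\sqrt3}\|h\|_{4/3}^4$, which gives the bound.

For $k(r)=e^{-r^2/2}$, take $f(r)=(8/9)^{1/4}e^{-r^2/3}$. Then $\|f\|_k^2=\int|\hat f|^2/\hat k=1$ and $\int f^4=\frac4{3\sqrt3}\sqrt\pi$, while $\cA(k)=\sqrt\pi$.

(b) Here $\cA(k)=1$ and $\|f\|_k^2=\frac12\int(f'^2+f^2)$. The bound we need is a case of the Sz.-Nagy inequality \cite{nagy}, and it has a short proof. Let $\|f\|_k=1$ and $\mu=\max|f|$. Since $|f|$ rises from 0 to $\mu$ and returns to 0,
\[
2-\frac1{\mu^2}\int f^4=\int\Big[f'^2+f^2\Big(1-\frac{f^2}{\mu^2}\Big)\Big]
\ge2\int|ff'|\sqrt{1-\frac{f^2}{\mu^2}}
\ge4\int_0^\mu s\sqrt{1-\frac{s^2}{\mu^2}}\,ds=\frac43\mu^2 .
\]
Hence $\int f^4\le2\mu^2-\frac43\mu^4\le\frac34$. The function $f=\frac{\sqrt3}2\operatorname{sech}$ has $\|f\|_k=1$ and $\int f^4=\frac34$.

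(c) The integral of $k^2=1/(1+|r|)$ diverges. The sharp Hardy--Littlewood--Sobolev inequality \cite{lieb} states that
\[
\iint\frac{|h(r)h(r')|}{|r-r'|^{1/2}}\,dr\,dr'\le\frac{\Gamma(1/4)}{\Gamma(3/4)}\|h\|_{4/3}^2 ,
\]
where $\Gamma$ is Euler's gamma function. The constant is less than 3. Since $k(r)\le|r|^{-1/2}$, \eqref{eq:dual} gives $\cF(k)<9$. \qed

\end{document}
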